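# Injectivity for Every Attention Function: Width Thresholds for Cardinality Preserved Graph Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention in a graph neural network (GNN) discards the cardinality of a neighborhood. Zhang and Xie restored it with cardinality preserved attention (CPA) and asked how injectivity can be guaranteed after training. We study guarantees that leave attention unconstrained: the value and update maps are fixed, and they must work for every attention function. Let the maximum degree be $\Delta$ and the feature space be countably infinite. Consider networks that update a node from its own state, its degree and softmax averages, a class containing the Scaled CPA models. For even $\Delta$, we prove that the least head width that separates all one-hop neighborhoods is exactly $2\Delta$. The lower bound holds for every finite depth, any number of heads, arbitrary update maps and exact real arithmetic. Graph-level separation needs width at least $2\lfloor\Delta/3\rfloor-1$. In contrast, the f-Additive CPA model, with a skip connection and exponentially large values, matches the 1-WL test for every attention function at width 3, for every $\Delta$. Finally, with $m$ features, fixed even $\Delta$ and a fixed number of heads, the first class needs depth exactly $\Theta(\log^* m)$ at each width from $\Delta+1$ to $2\Delta-1$.

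## Introduction

Message-passing GNNs represent a node by repeatedly aggregating the states of its neighbors. They are at most as powerful as the one-dimensional Weisfeiler-Lehman (1-WL) test, and they reach this bound when aggregation is injective (Xu et al. 2019; Morris et al. 2019).

Attention-based GNNs (Veličković et al. 2018) aggregate by a weighted average, so they confuse multisets with proportional multiplicities. Zhang and Xie (2020) identified this defect and proposed two repairs. Their *Scaled* models multiply the average by a function of the cardinality, and their *Additive* models add an unweighted sum to it. Both can be injective for suitable attention weights. Training need not find such weights, however, and their conclusion poses the problem of guaranteeing injectivity afterwards.

In this work, we ask whether the rest of the network can supply that guarantee, whatever the attention function turns out to be. For one scaled layer and almost every table of attention scores, a single coordinate is enough. Covering the remaining tables turns out to be expensive, and the cost separates the two repairs. Our contributions, for maximum degree $\Delta$ and unrestricted attention functions, are as follows:

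- For infinitely many features and even $\Delta$, node-level separation by softmax averages and degrees requires head width $2\Delta$, and this width suffices. No finite depth and no number of heads saves even one coordinate. Graph-level separation also requires width $\Omega(\Delta)$.
- With a skip connection, the f-Additive model needs only three coordinates, on any countable feature space and for every $\Delta$. Its values grow exponentially with the index of the state.
- For $m$ features, we determine the depth needed just below the threshold. With even $\Delta$ and the number of heads fixed, it is $\Theta(\log^*m)$ for widths $\Delta+1,\dots,2\Delta-1$.

## Preliminaries

### Notations

Graphs are finite, simple and undirected, with maximum degree at most $\Delta\ge1$. We put $n=\Delta+1$ and write $\tilde{\mathcal N}(i)$ for node $i$ together with its neighbors. Input features lie in $\mathcal X=\{1,2,\dots\}$ or $\mathcal X=\{1,\dots,m\}$. For $y\in\mathbb R^d$, let $\hat y=(1,y)$. A *positive average* is a convex combination with all coefficients positive. The number of times $\log_2$ must be applied to bring $m$ to at most 1 is $\log^*m$.

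### Graph Neural Networks

**Degree-aware attention.** Consider $L$ layers, each with $H$ heads of width $d\ge1$. The state $h_i^0$ is the input feature. Head $k$ of layer $l$ computes

$$
z_i^{l,k}=\sum_{j\in\tilde{\mathcal N}(i)}\alpha^{l,k}_{ij}\,g^{l,k}(h_j^{l-1})\in\mathbb R^d, \tag{1}
$$

where $\alpha^{l,k}_{ij}$ is the softmax over $j\in\tilde{\mathcal N}(i)$ of the real scores $Att^{l,k}(h_i^{l-1},h_j^{l-1})$. The new state is

$$
h_i^l=\phi^l\big(h_i^{l-1},\,|\tilde{\mathcal N}(i)|,\,z_i^{l,1},\dots,z_i^{l,H}\big). \tag{2}
$$

The state spaces, the value maps $g^{l,k}$ and the updates $\phi^l$ are arbitrary. We call these data a *degree-aware backbone*. The attention functions are not part of the backbone. This class contains the original attention aggregator and the Scaled model, which passes $\psi(|\tilde{\mathcal N}(i)|)\odot z_i$ to the update for some function $\psi$.

**The two fixed CPA models.** We use the following single-head models of Zhang and Xie, with a skip connection that gives the update access to $h_i^{l-1}$.

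**Model 1 (f-Scaled).** $\;h_i^l=\phi^l\big(h_i^{l-1},\ |\tilde{\mathcal N}(i)|\,z_i^l\big)$.

**Model 2 (f-Additive).** $\;h_i^l=\phi^l\big(h_i^{l-1},\ z_i^l+\sum_{j\in\tilde{\mathcal N}(i)}g^l(h_j^{l-1})\big)$.

Model 1 is a case of Equation 2. Model 2 is not, since it contains an unnormalized sum.

**The guarantee.** The *trajectory* of node $i$ is $(h_i^0,\dots,h_i^L)$. We call a backbone *attention-proof* at one of two levels if the corresponding condition holds for every choice of attention functions:

- **Local-level:** two nodes, possibly in different graphs, have different trajectories whenever their own features or their multisets of neighbor features differ.
- **Global-level:** two graphs have different multisets of trajectories whenever one round of 1-WL distinguishes them.

The local condition implies the global one. Both allow $L$ layers to do the work of a single WL round, which makes lower bounds stronger.

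**Attention distributions.** Fix a head and a central state $c$, and put $a_s=\exp Att(c,s)$. A multiset $X\ni c$ with multiplicities $\mu_s$ gives the state $s$ total weight

$$
p_s=\mu_sa_s/Z,\qquad Z=\textstyle\sum_s\mu_sa_s. \tag{3}
$$

For a second multiset $X'$ with the same center, we write $\mu',p',Z'$. If $p=p'$, then $\mu$ and $\mu'$ are proportional, as in Theorem 1 of Zhang and Xie. Hence

$$
p=p'\ \text{ and }\ |X|=|X'|\quad\Longrightarrow\quad X=X'. \tag{4}
$$

### Related Works

Injectivity results for GNNs typically concern suitable or almost all parameters. For sum aggregation on countable features, width one suffices (Xu et al. 2019; Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). He, Ong, and Bai (2021) give an existence result for another cardinality correction. Roth (2026) proves almost-everywhere injectivity for a class of weighted aggregators.

The closest dimension bounds concern a single aggregation. Corso et al. (2020) show that multisets of $n$ reals need $n$ continuous aggregators. For signed measures with at most $n$ atoms on a countably infinite alphabet, Amir et al. (2023) place the dimension of an injective moment map between $n$ and $2n+1$. Neither result rules out repairing a collision in later layers.

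Lower bounds for deep GNNs often count bits (Loukas 2020; Aamand et al. 2022; see also arXiv:2410.01308, where a $\log^*$ term arises from communication complexity). That method does not apply here, since one real coordinate can hold any feature.

Several of our tools are classical. Applying Ramsey's theorem to local algorithms follows Naor and Stockmeyer (1995), and the $\log^*$ scale goes back to Cole and Vishkin (1986) and Linial (1992). Lemma 1 is a form of Neville elimination. Related uses of Ramsey's theorem with divided differences appear in Eliáš and Matoušek (2013).

## Limitation of Degree-Aware Attention

This section gives the lower bounds. All proofs of numbered results are in the Appendix.

### The Non-Injectivity of Deep Networks

Generic scores cause no difficulty. In one f-Scaled layer of width one, give the features distinct values $\tau_s\in[1,1+1/n)$. The integer part of the output is $|X|$. For $X\ne X'$ of equal cardinality and center, a collision requires

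$$
\sum_{s<t}(\mu_s\mu'_t-\mu_t\mu'_s)(\tau_s-\tau_t)\,a_sa_t=0 .
$$

This is a nonzero polynomial in the $a_s$, and there are countably many such conditions. So independent scores with densities almost surely satisfy none of them. Two questions remain.

**Q1.** How wide must a head be to handle *all* scores?

**Q2.** Can more layers or more heads compensate for narrow heads?

Q2 is the harder one. In a deep network, a node can report an ambiguous average to its neighbors, who can choose their next values in response. The next theorem shows that such interaction cannot remove all ambiguity.

**Theorem 1.** *Let $\Delta\ge2$ be even, $\mathcal X$ infinite and $d\le2\Delta-1$. For every degree-aware backbone of width $d$, with any $L$ and $H$, there are attention functions and two connected $\Delta$-regular graphs with the following properties. The graphs have the same nodes and the same pairwise distinct features. Some node has disjoint neighbor sets in the two graphs, but the same trajectory in both.*

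With a smaller constant, the failure extends to all nodes at once.

**Theorem 2.** *Let $q\ge2$, $\mathcal X$ infinite and $d\le2q-2$. For every degree-aware backbone of width $d$, with any $L$ and $H$, there are attention functions and two connected $3q$-regular graphs on the same nodes such that one round of 1-WL distinguishes the graphs, while every node has the same trajectory in both.*

No readout of the trajectories can separate the graphs in Theorem 2.

In both theorems, the scores depend only on the values $g^{l,k}(h_i)$ and $g^{l,k}(h_j)$, and they are prescribed on finitely many pairs. A sufficiently wide one-hidden-layer scorer with biases, as in GATv2 (Brody, Alon, and Yahav 2022), can interpolate them exactly. We do not claim that the original GAT scorer can, and we do not bound the size of the scores.

### Alternating Dependencies Persist Across Layers

The proofs arrange features along a line so that, in every head of every layer, consecutive values satisfy an affine dependency with alternating signs. Attention can then exchange odd neighbors for even neighbors without changing the average.

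Let $(y_i)_{i\in I}$ be a sequence in $\mathbb R^d$, indexed by an interval of integers. Let $\operatorname{nrm}(w)$ be $w$ divided by the absolute value of its first nonzero coordinate, with $\operatorname{nrm}(0)=0$. Define

$$
w_i^0=\hat y_i,\qquad w_i^{r+1}=\operatorname{nrm}(w_{i+1}^r)-\operatorname{nrm}(w_i^r).
$$

Thus $w_i^r$ depends only on $y_i,\dots,y_{i+r}$. Call the sequence *uniform* if, for each $r=0,\dots,d$, the coordinatewise sign vector of $w_i^r$ in $\{-,0,+\}^{d+1}$ does not depend on $i$.

**Lemma 1.** *A uniform sequence has these properties.*

*(a) It is constant or injective.*

*(b) For each interval $J\subseteq I$ with $|J|\ge d+2$, there are $\lambda_j>0$ such that*
$$\sum_{j\in J\text{ even}}\lambda_j\hat y_j=\sum_{j\in J\text{ odd}}\lambda_j\hat y_j.$$

*(c) Any $d+1$ consecutive vectors $\hat y_i$ span all the others.*

The values in one layer depend on the attention in earlier layers, which we have not yet chosen. To avoid circularity, we first prescribe the head outputs by a fixed local rule. Choose an integer $K\ge1$, a cardinality $n_0$ and a map $\rho:(\mathbb R^d)^{2K+1}\to\mathbb R^d$. The *formal run* of a backbone on a feature sequence $(s_i)$ is

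$$
\begin{aligned}
b_i^0&=s_i, & y_i^{l,k}&=g^{l,k}(b_i^{l-1}),\\
\zeta_i^{l,k}&=\rho(y_{i-K}^{l,k},\dots,y_{i+K}^{l,k}),\qquad & b_i^l&=\phi^l(b_i^{l-1},n_0,\zeta_i^{l,1},\dots,\zeta_i^{l,H}).
\end{aligned}
$$

**Lemma 2.** *For every $L,H,d,K,N$ there is an integer $m_0$ with the following property. If $|\mathcal X|\ge m_0$, then for every degree-aware backbone with parameters $L,H,d$ and every $n_0$ and $\rho$, some increasing feature sequence makes all the sequences $(y_i^{l,k})_{|i|\le N}$ uniform. For fixed $H,d,K$ and $N=O(L)$, one can take $\log^*m_0=O(L)$.*

We then choose attention functions under which two different graphs both realize this formal run.

## Attention-Proof CPA Models

### The f-Scaled Model

A backbone *matches 1-WL for every attention function* if, for all attention functions and all $l\le L$, two nodes have equal states after $l$ layers exactly when they have equal colors after $l$ rounds of 1-WL. This implies both levels of the guarantee.

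**Theorem 3.** *For every $\Delta$ and $L$, some f-Scaled backbone of width $2\Delta$ matches 1-WL for every attention function.*

The construction is the standard moment curve, and we make no continuity claim for its maps. It shows that Theorem 1 is sharp and answers Q1 and Q2.

**Corollary 1.** *Let $\mathcal X$ be infinite and fix any $L,H\ge1$. The least width of a degree-aware backbone that is attention-proof at the local level is exactly $2\Delta$ for even $\Delta$. For odd $\Delta$ it lies between $2\Delta-2$ and $2\Delta$. At the global level it lies between $2\lfloor\Delta/3\rfloor-1$ and $2\Delta$.*

### The f-Additive Model

If an update receives the sum and the attention average separately, it can ignore the average. In Model 2 they are added in every coordinate, and the average can be as large as any single value. Nevertheless, constant width suffices.

**Theorem 4.** *Let $B=36(n+2)$ and $g(s)=B^s(1,s,s^2)$ for $s=1,2,\dots$. For every attention function and any two distinct multisets of size at most $n$ with the same center, the f-Additive aggregates differ by at least 1 in some coordinate. Consequently, for every $\Delta$ and $L$, some f-Additive backbone of width 3 matches 1-WL for every attention function.*

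The proof uses the fact that both multisets are weighted by the same numbers $a_s$. All states of unchanged multiplicity therefore gain or lose weight together. As in the sum encoding of Xu et al. (2019), the values have exponential range.

### Finite Feature Spaces

Theorem 1 uses a very large feature space when $L$ is large. This dependence is necessary.

**Theorem 5.** *Fix an even $\Delta\ge2$, a number of heads $H$, and a width $d$ with $\Delta+1\le d\le2\Delta-1$. As $m\to\infty$, the least depth of a degree-aware backbone that is attention-proof at the local level on $m$ features is $\Theta(\log^*m)$. The lower bound also holds for $d\le\Delta$.*

Thus one layer suffices at width $2\Delta$, while removing one coordinate forces the depth to grow with $m$.

## Conclusion

We determined how much width is needed to guarantee injectivity while leaving attention free. For infinitely many features and even $\Delta$, networks built from softmax averages and degrees need width exactly $2\Delta$ at the node level, whatever their depth and number of heads. The f-Additive model with a skip connection achieves the same guarantee at width 3. So the two cardinality corrections, which remove the same unavoidable collisions, behave very differently in the worst case.

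Our lower bounds do not say that training will find a bad attention function. They say that below the threshold, no choice of value and update maps excludes one. The exact constants for odd $\Delta$ and for graph-level tasks remain open, as does the threshold for restricted scorers such as the original GAT.

## Appendix

### A. Proof for Lemma 1

(a) We have $w_i^1=(0,y_{i+1}-y_i)$. By uniformity, each coordinate of $y_i$ is constant or strictly monotone in $i$.

(b) We claim that the first $r$ coordinates of $w_i^r$ vanish for $r\le d+1$. This is trivial for $r=0$. Assume it for some $r\le d$. If one $w_i^r$ is zero, then all are, and $w_i^{r+1}=0$. Otherwise, all $w_i^r$ have their first nonzero coordinate in the same position, at least $r+1$, and with the same sign. After normalization that coordinate cancels in $w_i^{r+1}$, proving the claim. Hence $w_i^r=0$ for all $r\ge d+1$.

Since $\operatorname{nrm}(w)$ is always a positive multiple of $w$, induction on $r$ also gives

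$$
w_i^r=\sum_{t=0}^r(-1)^{r-t}\lambda_t\,\hat y_{i+t}\qquad\text{with all }\lambda_t>0 .
$$

Indeed, the two terms defining $w_i^{r+1}$ contribute to $\hat y_{i+t}$ with the same sign. Taking $i=\min J$ and $r=|J|-1$ proves (b).

(c) By (b), among any $d+2$ consecutive vectors $\hat y_i$, each is a linear combination of the others. Sliding a window of length $d+1$ therefore preserves its span. ∎

### B. Proof for Lemma 2

In the formal run, $b_i^l$ and $y_i^{l,k}$ are functions of $s_{i-LK},\dots,s_{i+LK}$, and these functions do not depend on $i$.

Let $r_0=2LK+d+1$. List an $r_0$-element subset of $\mathcal X$ as $s_{-LK}<\dots<s_{LK+d}$. It determines $y_0^{l,k},\dots,y_d^{l,k}$ for all $l,k$, and hence the corresponding vectors $w_0^0,\dots,w_0^d$. Color the subset by all their sign vectors. This uses at most $c_0=3^{LH(d+1)^2}$ colors.

Let $m_0$ be the Ramsey number guaranteeing a set of $t_0=2N+r_0$ features whose $r_0$-element subsets all have one color. List that set as

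$$s_{-N-LK}<\dots<s_{N+LK+d}.$$

For $|i|\le N$, the window $s_{i-LK},\dots,s_{i+LK+d}$ has the common color. So in each head and layer, the signs of $w_i^r$ for $r\le d$ do not depend on $i$.

The bound of Erdős and Rado (1952) puts $m_0$ below a tower of twos of height $O(r_0)$ topped by a polynomial in $c_0t_0$. Hence $\log^*m_0=O(r_0+\log^*(c_0t_0))$, which gives the last assertion. ∎

### C. Proof for Theorem 1

**The formal run.** Define two sets of offsets,

$$
O=\{\pm1,\pm3,\dots,\pm(\Delta-1)\},\qquad E=\{\pm2,\pm4,\dots,\pm\Delta\}.
$$

Let $\rho(y_{-\Delta},\dots,y_\Delta)$ be a fixed choice of a point that is a positive average both of $(y_t)_{t\in O\cup\{0\}}$ and of $(y_t)_{t\in E\cup\{0\}}$. If there is no such point, let it be 0. Apply Lemma 2 with this $\rho$, $K=\Delta$, $n_0=\Delta+1$ and $N=L\Delta$.

**The attention functions.** Fix a layer and head, and drop their indices. Let $|i|\le N-\Delta$. Since $2\Delta+1\ge d+2$, Lemma 1(b) gives positive coefficients with

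$$
\sum_{t\in O}\lambda_t\hat y_{i+t}=\sum_{t\in E\cup\{0\}}\lambda_t\hat y_{i+t}.
$$

Add $\hat y_i$ to both sides and divide by their common first coordinate. This exhibits a common positive average. By the definition of $\rho$, there are therefore positive probability vectors $\pi,\pi'$, depending on $i$, such that

$$
\zeta_i=\sum_{t\in O\cup\{0\}}\pi_ty_{i+t}=\sum_{t\in E\cup\{0\}}\pi'_ty_{i+t}.
$$

If $(y_i)_{|i|\le N}$ is constant, take all scores to be zero. Otherwise it is injective by Lemma 1(a), and we may define scores on pairs of values by

$$
Att(y_i,y_{i+t})=\begin{cases}0,&t=0,\\ \log(\pi_t/\pi_0),&t\in O,\\ \log(\pi'_t/\pi'_0),&t\in E,\end{cases}
$$

with score zero on all other pairs. In either case, the softmax average over $i+(O\cup\{0\})$ equals $\zeta_i$, and so does the one over $i+(E\cup\{0\})$.

**The graphs.** Take the nodes $-N,\dots,N$, and give node $i$ the feature $s_i$. Join two nodes in $G$ if their difference modulo $2N+1$ lies in $O$, and in $G'$ if it lies in $E$. Both graphs are $\Delta$-regular. They are connected because 1 and 2 each generate $\mathbb Z_{2N+1}$.

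We claim that in both graphs $h_i^l=b_i^l$ whenever $|i|\le(L-l)\Delta$. This holds for $l=0$. For $l\ge1$, the neighbors of such a node are $i+O$ or $i+E$ without wraparound. By induction, they and $i$ carry their formal states from layer $l-1$. Every head thus outputs $\zeta_i^{l,k}$, and the cardinality is $n_0$. So $h_i^l=b_i^l$.

Node 0 therefore has the same trajectory in both graphs, although its neighbor sets are $O$ and $E$. ∎

### D. Proof for Theorem 2

**The formal run.** Put $R=8q$ and $N=(L+1)R$. Apply Lemma 2 with $K=q$, $n_0=3q+1$ and $\rho$ the arithmetic mean.

**The graphs.** Take the nodes $-N,\dots,N-1$, with features $s_i$. Divide them into blocks $I_b=\{2qb,\dots,2q(b+1)-1\}$. Pair $I_b$ with $I_{b+2}$ whenever $b\equiv0,1\pmod4$. Since $8q$ divides $N$, every block has exactly one partner.

The graph $G$ has two kinds of edges:

- *Short edges* join nodes at cyclic distance at most $q$ modulo $2N$.
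- *Long edges* join nodes of equal parity in partner blocks. Their lengths are between $2q+1$ and $6q-1$.

The graph $G'$ is the same, except that between $I_0$ and $I_2$ it joins nodes of opposite parity. Both graphs are connected and $3q$-regular. Features are distinct and node 0 has different neighbors in them, so one WL round distinguishes the graphs.

**The attention functions.** Fix a layer and head. If $(y_i)_{|i|\le N}$ is constant, use zero scores. Otherwise it is injective, so scores can be prescribed independently on pairs $(y_i,y_j)$.

Let $|i|\le N-R$, and let $J$ be the partner of its block. Since $|J|=2q\ge d+2$, Lemma 1(b) gives $\lambda_j>0$ with

$$
\sum_{j\in J\text{ even}}\lambda_j\hat y_j=\sum_{j\in J\text{ odd}}\lambda_j\hat y_j=:\sigma .
$$

By Lemma 1(c), $\sigma=\sum_{|t|\le q}\beta_t\hat y_{i+t}$ for some reals $\beta_t$. Choose $\varepsilon>0$ with all $1-\varepsilon\beta_t>0$, and set

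$$
Att(y_i,y_{i+t})=\log(1-\varepsilon\beta_t)\quad(|t|\le q),\qquad Att(y_i,y_j)=\log(\varepsilon\lambda_j)\quad(j\in J).
$$

All other scores are zero. In either graph,

$$
\sum_{j\in\tilde{\mathcal N}(i)}e^{Att(y_i,y_j)}\hat y_j=\sum_{|t|\le q}\hat y_{i+t}-\varepsilon\sigma+\varepsilon\sigma=\sum_{|t|\le q}\hat y_{i+t}.
$$

Dividing by the first coordinate shows that the softmax average of these values is $\zeta_i$.

**The induction.** We prove two statements together:

1. In both graphs, $h_i^l=b_i^l$ for all nodes with $|i|\le(L+1-l)R$.
2. Every node has the same state in both graphs after $l$ layers.

Both hold for $l=0$. Let $l\ge1$. A node in the range of statement 1 has all its neighbors in the range for $l-1$. The calculation above then proves statement 1, and hence statement 2 for that node. Any other node has $|i|>R$, so it lies outside $I_0\cup I_2$ and has the same neighbors in both graphs. Statement 2 for $l-1$ gives statement 2 for this node as well. ∎

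### E. Proof for Theorem 3 and Corollary 1

Let each update store the pair consisting of the previous state and the aggregate. Every state space then has at most the cardinality of the continuum. In each layer, choose an injection $\tau$ from the state space into $[1,1+1/n)$, and set

$$g(s)=(\tau(s),\tau(s)^2,\dots,\tau(s)^{2\Delta}).$$

Suppose two nodes receive the same new state. They have the same previous state $c$. The integer part of the first coordinate of the aggregate is the cardinality, so $|X|=|X'|$, and the two averages are equal. Thus

$$
\sum_s(p_s-p'_s)\,\tau(s)^r=0\qquad(r=0,\dots,2\Delta).
$$

Since both multisets contain $c$, at most $2\Delta+1$ states occur in this sum. The Vandermonde matrix has full column rank, so $p=p'$. Equation 4 gives $X=X'$.

For each attention function, the new state is therefore an injective function of $(c,X)$. The same is true of a WL update, and induction on $l$ proves Theorem 3.

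For Corollary 1, the upper bounds follow by ignoring additional heads. The lower bounds follow from Theorem 1 with the largest even degree at most $\Delta$, and from Theorem 2 with $q=\lfloor\Delta/3\rfloor$. They are trivial when the degree is too small for these theorems. ∎

### F. Proof for Theorem 4

Let $X\ne X'$ have the same center, and assume by symmetry that $Z\le Z'$. The difference of the aggregates is

$$
D=\sum_s\delta_sB^s(1,s,s^2),\qquad \delta_s=\mu_s-\mu'_s+p_s-p'_s,\qquad|\delta_s|\le n+1 .
$$

Equation 3 gives two facts:

- (i) If $\mu_s\ge\mu'_s$, then $p_s\ge p'_s$, so $\delta_s\ge\mu_s-\mu'_s\ge0$.
- (ii) If $\mu_s<\mu'_s$, then $p'_s>0$, so $-\delta_s\ge1-p_s+p'_s>1-p_s\ge0$.

Since $X\neq X'$ and $Z\le Z'$, some $s$ has $\mu_s<\mu'_s$. Let $u$ be the largest one. Then $\delta_u<0$, and $\delta_s\ge0$ for $s>u$.

**Choosing an index.** We find $t\le u$ such that

$$
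|\delta_t|\ge\tfrac12\qquad\text{and}\qquad|\delta_s|\le|\delta_u|\ \text{ for }t<s<u. \tag{5}
$$

If $|\delta_u|\ge\frac12$, take $t=u$. Otherwise (ii) gives $p_u-p'_u>\frac12$. Since $p$ and $p'$ both sum to 1, some $s\ne u$ has $p_s<p'_s$. By (i) it has $\mu_s<\mu'_s$, so $s<u$. We may therefore let $t$ be the largest index below $u$ with $\mu_t\ne\mu'_t$.

If $\mu_t>\mu'_t$, then $\delta_t\ge1$. If $\mu_t<\mu'_t$, then $|\delta_t|>1-p_t\ge p_u>\frac12$. For $t<s<u$ the multiplicities agree, so $0\le\delta_s\le p_s\le1-p_u<|\delta_u|$. This proves Equation 5.

**A separating polynomial.** Define

$$
P(x)=\begin{cases}x-u-\frac12,&\delta_t<0,\\[2pt] (x-u-\frac12)(x-t-\frac12),&\delta_t>0,\end{cases}\qquad T_s=\delta_sB^sP(s).
$$

The second case occurs only when $t<u$. In both cases $T_t>0$, $T_u>0$, and $T_s\ge0$ for $s>u$.

Each linear factor has absolute value at least $\frac12$ at every integer. So for integers $s,s'$,

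$$
|P(s)|\le(2|s-s'|+1)^2|P(s')|\le9^{|s-s'|}|P(s')| .
$$

Together with Equation 5 and $B-9\ge36(n+1)$, this gives

$$
\sum_{t<s<u}|T_s|\le\frac9{B-9}T_u\le T_u,\qquad
\sum_{s<t}|T_s|\le2(n+1)\frac9{B-9}T_t\le\frac12T_t .
$$

The first sum is empty when $t=u$. In all cases,

$$\sum_sT_s\ge\tfrac12T_t\ge\tfrac14B^t|P(t)|.$$

**The margin.** The sum $\sum_sT_s$ is the inner product of $D$ with the coefficient vector of $P$. Each root $\theta$ of $P$ is at least $t+\frac12$, so $1+\theta\le(2t+3)(\theta-t)$. The coefficient vector therefore has $\ell_1$ norm at most $(2t+3)^2|P(t)|\le25^t|P(t)|$. Since $B\ge100$ and $t\ge1$,

$$
\|D\|_\infty\ge\tfrac14(B/25)^t\ge1 .
$$

Finally, let the update store the previous state and the coordinatewise floor of the aggregate, relabeled by a fixed injection of $\{1,2,\dots\}\times\mathbb Z^3$ into $\{1,2,\dots\}$. By the margin, this is an injective function of $(c,X)$ for every attention function. The states are again positive integers, so the layer can be repeated. Induction proves that it matches 1-WL. ∎

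### G. Proof for Theorem 5

**Lower bound.** The proof of Theorem 1 needs only $m\ge m_0$ features, where $m_0$ comes from Lemma 2 with $K=\Delta$ and $N=L\Delta$. An attention-proof backbone must therefore have $m<m_0$. Hence $\log^*m=O(L)$.

**Upper bound.** We use one head of width $n=\Delta+1$. The first step shows that an average can be decoded up to a bounded list.

**Claim.** *Let $C=n\cdot n!\,n^n$. Every finite set $\Sigma$ has a map $\gamma:\Sigma\to\mathbb R^n$ such that any $n+1$ or fewer elements have affinely independent images, and each point of $\mathbb R^n$ is a positive average of $\gamma(S)$ for at most $C$ sets $S$ with $|S|\le n$.*

*Proof of the claim.* Choose independent Gaussian images. Each $\hat\gamma(s)$ almost surely avoids any given proper linear subspace of $\mathbb R^{n+1}$. This gives affine independence.

Consider a sunflower $S_1,\dots,S_{n+1}$ of distinct sets of equal size at most $n$. This means that all pairwise intersections equal one core $S_0$. Put $V_j=\operatorname{span}\hat\gamma(S_j)$. We show that almost surely $V_1\cap\dots\cap V_{n+1}=V_0$.

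Expose the core first, and then the disjoint sets $S_j\setminus S_0$ in order. For $j\ge2$, if $V_1\cap\dots\cap V_{j-1}\ne V_0$, choose a vector $w$ in this intersection outside $V_0$. Since $|S_j|+1\le n+1$, the vectors $\hat\gamma(S_j)$ and $w$ are almost surely linearly independent. Thus $w\notin V_j$, and the dimension of the intersection drops. As $\dim V_1\le n$, the intersection reaches $V_0$ within $n$ steps. There are finitely many sunflowers, so we can fix $\gamma$ that works for all of them.

If $z$ were a positive average of each $\gamma(S_j)$ in a sunflower, then $\hat z\in V_0$. This contradicts the linear independence of $\hat\gamma(S_1)$, because $S_1\setminus S_0$ is nonempty and has positive weight. By the sunflower lemma (Erdős and Rado 1960), any family of more than $r!\,n^r$ sets of size $r$ contains a sunflower with $n+1$ members. Summing over $r=1,\dots,n$ proves the claim. ∎

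**Shortening the labels.** Each state stores everything its node has received, including the cardinality. Each node also keeps a label from a set of size $M$, initially its feature. We maintain the invariant that *nodes at distance at most two with different features have different labels*. One stage uses two layers:

1. Each node sends its label, encoded by the claim. Node $i$ forms the union $W_i$ of all label sets of size at most $n$ consistent with its average. Then $|W_i|\le Cn$, and $W_i$ contains all labels in $\tilde{\mathcal N}(i)$.
2. Each node sends $W_i$, encoded by the claim for the collection of label sets of size at most $Cn$. Taking the union over all consistent families gives node $i$ a set $W'_i$ of at most $(Cn)^2$ labels. It contains every label within distance two of $i$.

We now use the relabeling of Cole and Vishkin. Write labels in binary. For each member of $W'_i$ other than its own label, node $i$ records the first position where the two differ, together with its own bit there. Its new label is the set of recorded pairs.

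If two nodes within distance two had different labels, they record opposite bits at the first differing position. Each node records only its own bits, so their new labels differ. The invariant is preserved, and the number of possible labels becomes at most

$$
(2\lceil\log_2M\rceil+1)^{(Cn)^2}.
$$

When $M$ exceeds a constant depending on $\Delta$, two stages reduce it to at most $\log_2M$. After $O(\log^*m)$ stages, of which we run at least one, the label set has size bounded in terms of $\Delta$.

**Recovering the multiset.** Use one further layer for each possible label. Nodes with that label send $(1,\text{feature})$, padded with zeros, and all others send 0. By the invariant, all nodes in $\tilde{\mathcal N}(i)$ with this label have the same feature. If any is present, the first coordinate of the average is positive, and the ratio of the second coordinate to the first is that feature. So the trajectory determines the set of features occurring in $\tilde{\mathcal N}(i)$.

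Two nodes with equal trajectories thus have the same central feature, the same cardinality, the same set of features and the same first-layer average. The first-layer values of these features are affinely independent, so $p=p'$ in that layer. Equation 4 gives $X=X'$. The total depth is $O(\log^*m)$. ∎
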